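# A Sharp Eigenratio Threshold for Smooth Autonomous Synchronization of Discrete-Time Heterogeneous Multiagent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In autonomous synchronization, heterogeneous agents must agree on the average $S_\infty$ of their initial dynamics matrices and on one of its trajectories. This paper determines when that is possible for $p$-dimensional discrete-time agents coupled through $\nu$ scalar diffusive signals. The agents run a common, continuously differentiable protocol, which may be nonlinear, dynamic and time-varying. It must work on every connected undirected graph on $N$ nodes whose nonzero Laplacian eigenvalues lie in $[\alpha,\beta]$. The disagreement must decay exponentially, with a bound proportional to its initial size.

Let the initial disagreement have any prescribed bound, and let the average data range over a compact set that is the closure of its interior and on which the average trajectories grow exponentially. We prove that such a protocol exists if and only if
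$$\max\left\{\rho(S_\infty),\,M(S_\infty)^{(p+1)/\nu}\right\}<\frac{\sqrt\beta+\sqrt\alpha}{\sqrt\beta-\sqrt\alpha}$$
throughout the set, where $\rho$ is the spectral radius and $M$ is the Mahler measure. The design assumes exact measurements and a nonzero input matrix. It needs neither the value of $S_\infty$ nor stabilizability. The case $\nu=p$ covers agents that measure relative states and exchange no messages. The optimal convergence rate is also determined.

## I. Introduction

### 1. Problem Background and Literature Review

The graph limits how unstable synchronizing discrete-time agents can be. You and Xie [2] showed that identical stabilizable single-input agents with matrix $S$ can be synchronized by a static gain exactly when
$$M(S)<\frac{\lambda_N+\lambda_2}{\lambda_N-\lambda_2},\tag{1}$$
where $\lambda_2,\lambda_N$ are the extreme nonzero Laplacian eigenvalues. Gu, Marinovici and Lewis [3] relaxed this condition by a dynamic filter obtained from gain-margin optimization. The square-root expression used below already arises there.

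Heterogeneous agents need a common internal model [4], which is usually prescribed. Yan, Chen and Middleton [5] introduced autonomous synchronization, in which the model emerges from the agents' own matrices. Adaptive versions were conjectured in [6], and the continuous-time case was treated in [7].

The closest work is that of Hu and Liang [1]. Using a discrete-time version of the decoupling theory of [8], they proved that the protocol
$$u_i=K_i(t)\sum_j a_{ij}(\xi_j-\xi_i),\qquad S_i(t+1)=S_i(t)+c\sum_j a_{ij}\big(S_j(t)-S_i(t)\big)\tag{2}$$
synchronizes the agents $\xi_i(t+1)=S_i(t)\xi_i(t)+Bu_i(t)$ if $(S_\infty,B)$ is stabilizable and $S_\infty$ satisfies (1). Their gains are computed from $\lambda_2$, $\lambda_N$ and $S_\infty$.

Two questions remain. First, (1) is a sufficient condition for one architecture, so it does not identify the limit of autonomous synchronization itself. Second, (2) sends $p^2$ matrix entries at every step, in addition to measuring relative states. Continuous-time harmonic oscillators can learn a common model adaptively [9]. For exponentially unstable agents, we know of no result that says whether these transmissions are needed.

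### 2. Contributions of This Paper

We answer both questions for common, continuously differentiable protocols whose disagreement is bounded in proportion to its initial size. As in [1], the graph is known through the endpoints of its spectrum.

First, we prove a necessary condition for all such protocols (Theorem 1). An unstable mode of an unspecified model has $p+1$ parameters: an eigenvalue and a vector amplitude. The family of possible trajectories therefore expands volume like $M(S)^{(p+1)t}$. The volume that a protocol can control is limited by polynomials of degree about $\nu t$ in a Laplacian eigenvalue.

Second, we show that the strict form of this condition is sufficient (Theorem 2). One protocol serves a whole compact set of averages with exponentially growing trajectories, under any prescribed bound on the heterogeneity. With $\gamma=(\sqrt\beta+\sqrt\alpha)/(\sqrt\beta-\sqrt\alpha)$, three cases of the result are as follows.

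| Coupled signals | Exact condition |
|---|---|
| Relative states and $p^2$ messages, as in (2) | $\rho(S_\infty)<\gamma$ |
| Relative states only | $M(S_\infty)^{1+1/p}<\gamma$ |
| One relative output only | $M(S_\infty)^{p+1}<\gamma$ |

Third, we find the optimal convergence rate in this class (Theorem 3).

The construction borrows Chebyshev acceleration [10], McNaughton's scheduling rule [11], and the idea of signalling through a plant from decentralized control [12]. Nondifferentiable schemes, such as finite-time consensus by identification [13], lie outside the class studied here.

### 3. Paper Organization

Section II formulates the problem. Section III proves the necessary condition. Section IV constructs a matching protocol and derives the optimal rate. Section V evaluates the results on the network of [1], and Section VI concludes.

## II. Preliminaries and Problem Formulation

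### A. Notation

The norm $\|\cdot\|$ is the Euclidean norm of all entries. For $S\in\mathbb R^{p\times p}$ with eigenvalues $s_1,\dots,s_p$, let
$$\rho(S)=\max_k|s_k|,\qquad M(S)=\prod_k\max(1,|s_k|),\qquad \Gamma_\nu(S)=\max\{\rho(S),M(S)^{(p+1)/\nu}\}.$$
These functions are continuous.

Fix $N\ge2$ and $0<\alpha<\beta$. Let $\mathbb G$ be the class of connected undirected weighted graphs on $N$ nodes, with weights $a_{ij}$ and Laplacian $L=[l_{ij}]$, such that $\alpha\le\lambda_2\le\lambda_N\le\beta$. Put
$$\gamma=\frac{\sqrt\beta+\sqrt\alpha}{\sqrt\beta-\sqrt\alpha},\qquad \Pi=\frac1N\mathbf 1\mathbf 1^T .$$
The Chebyshev polynomials satisfy $\gamma^n/2\le \mathsf T_n\big(\frac{\beta+\alpha}{\beta-\alpha}\big)\le\gamma^n$.

For a family $Z=(Z_1,\dots,Z_N)$ of vectors or matrices, $L$ and $\Pi$ act on the agent index, so $(LZ)_i=\sum_jl_{ij}Z_j$. Other matrices act on each member separately. The constant $C$ may change from line to line.

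### B. Problem 1: Autonomous Synchronization with $\nu$ Coupled Signals

Consider the agents
$$\xi_i(t+1)=S_i(t)\xi_i(t)+Bu_i(t),\qquad \xi_i(t),\,B\in\mathbb R^p,\tag{3}$$
with initial data $\theta_i=(S_i(0),\xi_i(0))$. Agent $i$ observes
$$e_i(t)=\sum_ja_{ij}\big(y_j(t)-y_i(t)\big),\qquad y_i(t)=\big(H\xi_i(t),\mu_i(t)\big)\in\mathbb R^\nu .\tag{4}$$
Here $H\in\mathbb R^{q\times p}$ has full row rank, $\mu_i(t)\in\mathbb R^m$ is a message, and $\nu=q+m\ge1$. Either $q$ or $m$ may be zero.

A *protocol* is a sequence of $C^1$ maps, the same for all agents and all graphs in $\mathbb G$, which give

- $\mu_i(t)$ as a function of $\theta_i,e_i(0),\dots,e_i(t-1)$;
- $u_i(t)$, and $S_i(t)$ for $t\ge1$, as functions of $\theta_i,e_i(0),\dots,e_i(t)$.

An agent can compute its own state from these quantities. Protocol (2) is the case $H=I$, $\mu_i(t)=S_i(t)$, with $\nu=p+p^2$.

Write
$$(S_\infty,\bar x)=\frac1N\sum_i\theta_i,\qquad d=\max_{i,j}\|\theta_i-\theta_j\|.$$
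For a set $\mathcal K$ of pairs $(S,x)$ and $\Delta>0$, let $\mathcal D(\mathcal K,\Delta)$ consist of the initial data with $(S_\infty,\bar x)\in\mathcal K$ and $d\le\Delta$.

**Definition 1.** A protocol *achieves autonomous synchronization* on $\mathcal D(\mathcal K,\Delta)$ at rate $r\in(0,1)$ if every graph in $\mathbb G$ has a constant $C$ with the following property. For all initial data in this set, $S_i(t)\to S_\infty$, and there is $x_\infty$ such that, for all $i,j,t$,
$$\|\xi_i(t)-\xi_j(t)\|\le Cd\,r^t,\qquad \|\xi_i(t)-S_\infty^tx_\infty\|\le Cr^t,\qquad\|x_\infty-\bar x\|\le Cd.\tag{5}$$

The first bound is exponential stability of the synchronized motion. The other two say that this motion is a trajectory of the average dynamics, determined by the agents' data. They exclude trivial solutions such as steering every state to zero.

### C. Problem 2: Bounded Response to Disagreement

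The necessary condition needs much less than Definition 1. If all agents start from the same $\theta$, then $e_i\equiv0$, and they follow a common trajectory $\xi^\theta(t)$ that does not depend on the graph.

**Definition 2.** A protocol has *bounded response* on an open ball $\mathcal U$ of pairs $(S,x)$ if:

- **(B1)** $\sup_t\|\xi^\theta(t)-S^tx\|<\infty$ for each $\theta=(S,x)\in\mathcal U$;
- **(B2)** for each graph in $\mathbb G$ there is $C$ such that $\|\xi_i(t)-\xi_j(t)\|\le Cd$ for all $i,j,t$ and all $\theta_1,\dots,\theta_N\in\mathcal U$.

## III. Necessary Condition for Bounded Response

**Theorem 1.** *If a protocol has bounded response on $\mathcal U$, then $\Gamma_\nu(S)\le\gamma$ for every $(S,x)\in\mathcal U$. For $N\ge4$, this holds even if (B2) is assumed only for graphs with $\lambda_2=\alpha$ and $\lambda_N=\beta$.*

The proof rests on two lemmas. The first is a form of Leja's polynomial lemma.

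**Lemma 1.** *Let $\mathcal F$ be a family of real polynomials with $\sup_{f\in\mathcal F}|f(\lambda)|<\infty$ for every $\lambda\in[\alpha,\beta]$. For each $\gamma'>\gamma$ there is $C$ such that $|f(0)|\le C\gamma'^{\,n}$ whenever $f\in\mathcal F$ and $\deg f\le n$.*

*Proof.* The closed sets $E_k=\{\lambda\in[\alpha,\beta]:\sup_f|f(\lambda)|\le k\}$ increase to $[\alpha,\beta]$, so their measures $|E_k|$ tend to $\beta-\alpha$. The Remez inequality [14] gives
$$\max_{[\alpha,\beta]}|f|\le k\,\mathsf T_n\!\left(\frac{2(\beta-\alpha)}{|E_k|}-1\right).$$
Since $\mathsf T_n(x)\le(x+\sqrt{x^2-1})^n$ for $x\ge1$, the right side is at most $k(\gamma'/\gamma)^n$ for a fixed large $k$. Chebyshev's inequality [14] gives $|f(0)|\le \mathsf T_n\big(\frac{\beta+\alpha}{\beta-\alpha}\big)\max_{[\alpha,\beta]}|f|$, and the claim follows. ∎

**Lemma 2.** *Assume (B2), and let $\Xi_T(\theta)=(\xi^\theta(T),\dots,\xi^\theta(T+2p-1))$. For each $\gamma'>\gamma$ there is $C$ such that, for all $\theta\in\mathcal U$ and $T\ge0$,*

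1. $\|\partial_\theta\xi^\theta(T)\|\le C\gamma'^{\,T}$;
2. *every minor of $\partial_\theta\Xi_T(\theta)$ has absolute value at most $C\gamma'^{\,\nu T}$.*

*Proof.* Every $\lambda\in[\alpha,\beta]$ is an eigenvalue of an admissible graph. Indeed, let $L_k$ be the Laplacian of the complete graph on nodes $1,\dots,k$ with weights $1/k$. These matrices are nested orthogonal projectors, and we may take $L=\lambda L_N$. For $N\ge4$ we may instead take
$$L=\alpha L_N+(\lambda-\alpha)L_3+(\beta-\lambda)L_2,$$
whose nonzero eigenvalues are $\alpha,\lambda,\beta$. Let $Lv=\lambda v$ with $v\ne0$.

Both $y_i(t)$ and $\xi_i(t)$ are $C^1$ functions of $\theta_i,e_i(0),\dots,e_i(t-1)$, and these functions do not depend on the agent or the graph. Start from $\theta_i=\theta+\varepsilon v_i\vartheta$ and differentiate at $\varepsilon=0$. By induction, the derivatives of $y_i(t)$ and $\xi_i(t)$ are $v_iY_t(\lambda)\vartheta$ and $v_iX_t(\lambda)\vartheta$, where
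$$Y_t=F_t+\lambda\sum_{s<t}G_{t,s}Y_s,\qquad X_t=F'_t+\lambda\sum_{s<t}G'_{t,s}Y_s.\tag{6}$$
Up to sign, the coefficients are partial derivatives at $(\theta,0,\dots,0)$, so they do not depend on $\lambda$. Thus $X_t$ is a polynomial of degree at most $t$, and $X_t(0)=\partial_\theta\xi^\theta(t)$.

The vector $v$ is not constant, so (B2) bounds $\|X_t(\lambda)\|$ by a number independent of $t$ and $\theta$. Lemma 1 gives the first claim.

Stack $Y_0,\dots,Y_{T+2p-2}$ into $Y$ and $X_T,\dots,X_{T+2p-1}$ into $X$. Then (6) reads $Y=F+\lambda GY$ and $X=F'+\lambda G'Y$, where $G$ is strictly lower triangular of order $\nu(T+2p-1)$. For a row set $I_1$ and a column set $I_2$ of equal size, the Schur complement formula gives
$$\det X_{I_1,I_2}(\lambda)=\det\begin{pmatrix}I-\lambda G&F_{\cdot,I_2}\\-\lambda G'_{I_1,\cdot}&F'_{I_1,I_2}\end{pmatrix}.$$
Only $\nu(T+2p-1)$ columns contain $\lambda$, so this number bounds the degree. The size of $X$ does not depend on $T$, so for each $\lambda\in[\alpha,\beta]$ its minors are bounded independently of $T$ and $\theta$. Lemma 1 gives the second claim. ∎

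*Proof of Theorem 1.* Fix $\gamma'>\gamma$. For $(S,x),(S,x')\in\mathcal U$, Lemma 2 and (B1) give $\|S^t(x-x')\|=O(\gamma'^{\,t})$. These differences span $\mathbb R^p$, so $\rho(S)\le\gamma'$.

For the second bound, consider the sets on which the supremum in (B1) is at most $1,2,\dots$. They are relatively closed and cover $\mathcal U$. By Baire's theorem, the union of their interiors is dense. By continuity of $M$, it suffices to treat a point $\theta=(S,x)$ with the following properties:

- the supremum in (B1) is at most some $C_0$ on a neighborhood of $\theta$;
- $S$ has simple eigenvalues $s_k$, and $x=\sum_kz_k$ with $Sz_k=s_kz_k$ and every $z_k\ne0$.

Let $s_1,\dots,s_u$ be the eigenvalues of modulus greater than one. We may assume $u\ge1$.

Let $\mathcal V$ be the space of $w=(\omega_k,\zeta_k)_{k\le u}\in(\mathbb C\times\mathbb C^p)^u$ in which conjugate eigenvalues carry conjugate entries. Its real dimension is $(p+1)u$. For $k\le u$, put
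$$s_k'=s_k+\omega_ks_k^{-T},\qquad z_k'=(s_k')^{-T}\big(s_k^Tz_k+\zeta_k\big),\tag{7}$$
and leave the other eigenpairs unchanged. Define a real pair $\theta_T(w)=(S',x')$ by $S'z_k'=s_k'z_k'$ and $x'=\sum_kz_k'$.

Uniformly for bounded $w$, we have $(s_k'/s_k)^T\to1$ and $\theta_T(w)\to\theta$. The Jacobian of the map (7) is block triangular, and its determinant has modulus
$$\prod_{k\le u}|s_k|^{-T}|s_k'|^{-pT}=(1+o(1))\,M(S)^{-(p+1)T}.\tag{8}$$
For $0\le l<2p$, expanding $(s_k')^l$ gives
$$(S')^{T+l}x'-S^{T+l}x=\sum_{k\le u}\big(s_k^l\zeta_k+l\,s_k^{l-1}\omega_kz_k\big)+o(1).\tag{9}$$
The sums in (9) define a linear map $\mathcal V\to\mathbb R^{2p^2}$ that is independent of $T$. It is injective, because the sequences $s_k^l$ and $l\,s_k^{l-1}$ are linearly independent on $0\le l<2p$ and $z_k\ne0$. Let $R$ be a left inverse, and define
$$\Psi_T(w)=R\Big(\Xi_T(\theta_T(w))-(S^{T+l}x)_{0\le l<2p}\Big).$$

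Put $C_1=\sqrt{2p}\,C_0\|R\|+1$, and let $\mathcal B$ be the closed ball of radius $C_1+1$ in $\mathcal V$. For large $T$, (9) gives $\|\Psi_T(w)-w\|\le C_1$ on $\mathcal B$. If $\|w_0\|\le1$, the map $w\mapsto w_0+w-\Psi_T(w)$ sends $\mathcal B$ into itself. By Brouwer's theorem, $\Psi_T(\mathcal B)$ contains the unit ball.

The map from the eigenpairs $(s_k',z_k')$ to $(S',x')$ has bounded derivative near the base point. The Cauchy–Binet formula, Lemma 2 and (8) therefore give
$$\operatorname{vol}(\text{unit ball})\le\int_{\mathcal B}|\det\partial_w\Psi_T|\le C\gamma'^{\,\nu T}M(S)^{-(p+1)T}.$$
Letting $T\to\infty$ yields $M(S)^{p+1}\le\gamma'^{\,\nu}$. Finally, let $\gamma'\downarrow\gamma$. ∎

**Remark 1.** As $\alpha/\beta\to0$, we have $\gamma\to1$. Hence, if $\rho(S)>1$, no common $C^1$ protocol based on (4) has bounded response on all connected weighted graphs. A graph-independent design of this form, in the spirit of [6], must give up (B1), (B2) or differentiability.

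## IV. Application to System Synchronization

We use two assumptions.

**Assumption 1.** $B\ne0$.

**Assumption 2.** The set $\mathcal K$ is nonempty and compact. For each $(S,x)\in\mathcal K$, the trajectory $S^tx$ grows exponentially, that is, $x$ lies outside the sum of the generalized eigenspaces of $S$ with $|s|\le1$.

Let $\mathcal S$ be the set of matrices occurring in $\mathcal K$. Each has $\rho(S)>1$. For the construction, suppose that $\Gamma_\nu<\gamma$ on $\mathcal S$. Choose $b\in(1,2]$ and then an integer $D$ such that
$$b^5\rho(S)<\gamma,\qquad \big(b^{5p}M(S)\big)^{p+1}<\gamma^\nu\quad(S\in\mathcal S),\qquad b^{2D}\ge2\gamma^3.\tag{10}$$

In [1], the entire matrix error is made to decay faster than $1/\rho(S_\infty)$. Here the error along each mode decays only as fast as that mode requires.

### A. Modal Coordinates

For $S^\circ\in\mathcal S$, group the eigenvalues into *clusters* by the value of $\max(1,|s|)$. Let $\rho_k$ be this value on cluster $k$, and let $p_k$ be the cluster's total multiplicity. Then $\sum_kp_k=p$ and $\prod_k\rho_k^{p_k}=M(S^\circ)$.

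Near $S^\circ$, the clusters have smooth real spectral projectors $P_k(S)$. Factor $P_k(S^\circ)=V_k^\circ U_k$ with $U_kV_k^\circ=I_{p_k}$, and put
$$V_k(S)=P_k(S)V_k^\circ\big(U_kP_k(S)V_k^\circ\big)^{-1},\qquad V(S)=[V_1(S)\ \ V_2(S)\ \cdots].$$
Thus $V_k(S)$ is the unique basis of the range of $P_k(S)$ with $U_kV_k(S)=I$.

Take an open ball about $S^\circ$ so small that, on a neighborhood of its closure, $V$ is smooth and invertible and each eigenvalue $s$ in cluster $k$ satisfies
$$\big|\log\max(1,|s|)-\log\rho_k\big|\le\frac{\log b}{2p}.\tag{11}$$
We call this ball, with its data, a *chart*. Cover $\mathcal S$ by charts $\mathcal O_1,\dots,\mathcal O_A$. Choose smooth functions $\varphi_\tau\ge0$, compactly supported in $\mathcal O_\tau$, whose sum is one on $\mathcal S$.

**Lemma 3.** *If $S\in\operatorname{supp}\varphi_\tau$ and $\hat S$ is sufficiently close to $S$, then in chart $\tau$*
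$$\|V_k(\hat S)-V_k(S)\|\le C\|(\hat S-S)V_k(S)\|.$$
*The constant and the required closeness are uniform in $S$.*

*Proof.* Put $\tilde S=\hat S-(\hat S-S)V_k(S)U_k$, which lies in $\mathcal O_\tau$. Since $\tilde SV_k(S)=SV_k(S)$, the range of $V_k(S)$ is a $p_k$-dimensional invariant subspace of $\tilde S$ whose eigenvalues lie in cluster $k$. Hence $V_k(\tilde S)=V_k(S)$. The claim follows because $V_k$ is Lipschitz on $\mathcal O_\tau$. ∎

### B. The Averaging Algorithm

In an *exchange*, each agent supplies a number $w_i$ and obtains $(Lw)_i$, possibly with an error. Suppose for now that $\nu$ exchanges are available at every step. They will be realized through (4) in the proof of Theorem 2. Time is divided into *frames* of $n$ steps, where $n$ is large.

For each cluster of each chart, let
$$\ell_k=\left\lceil \frac{n\log(b^5\rho_k)}{\log\gamma}\right\rceil,\qquad f_k(\lambda)=\frac{\mathsf T_{\ell_k}\big((\beta+\alpha-2\lambda)/(\beta-\alpha)\big)}{\mathsf T_{\ell_k}\big((\beta+\alpha)/(\beta-\alpha)\big)}.$$
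Define $W_k$ and $Q_k$ by
$$W_k(\lambda)=f_k(\lambda)\big(1-f_k'(0)\lambda\big)=1-\lambda^2Q_k(\lambda).$$
Then $Q_k$ is a polynomial of degree less than $\ell_k$. The roots of $f_k$ lie in $[\alpha,\beta]$, so $|f_k'(0)|\le\ell_k/\alpha$. For large $n$,
$$\max_{[\alpha,\beta]}|W_k|\le2\gamma^{-\ell_k}(1+\ell_k\beta/\alpha)\le(b^4\rho_k)^{-n}.\tag{12}$$
The same number bounds the operator norm of $W_k(L)-\Pi$.

Put $n'=n-pD-2p(p+1)$. By (10), for large $n$ every chart satisfies
$$\ell_k\le n',\qquad (p+1)\sum_kp_k\ell_k\le\nu n'.\tag{13}$$

Agent $i$ stores matrices $\hat S_i,Y_i$ and a vector $\eta_i$. Initially $Y_i=0$ and $\hat S_i=S_i'$, a given matrix. Frame $j=0,1,\dots$ has a prescribed exponent $n_j\in\{n,n+1\}$. A superscript $+$ denotes the value for the next frame. The frame has four parts.

0. For $pD$ steps, no exchange is made.
1. In $p(p+1)$ steps, the entries of $\hat S$ and $\eta$ are exchanged. Agent $i$ obtains approximations $R_i$ of $(L\hat S)_i$ and $v_i$ of $(L\eta)_i$.
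2. With $V=V(\hat S_i)$, the columns of $R_iV$ and the rows of $V^{-1}v_i$ are split by cluster. In $n'$ steps, $Q_k(L)$ is applied by Horner's rule to each of the $(p+1)p_k$ entries of cluster $k$. Call the results $\tilde R_i,\tilde v_i$, and set $Z_i=\tilde R_iV^{-1}$ and $z_i=V\tilde v_i$.
3. Set $Y_i^+=Y_i+Z_i$. In $p(p+1)$ steps, $Y^+$ and $z$ are exchanged. Using the values obtained, set
$$\hat S_i^+=S_i'-(LY^+)_i,\qquad\eta_i^+=\hat S_i^{\,n_j}\big(\eta_i-(Lz)_i\big).\tag{14}$$

Part 2 fits into $n'$ steps by McNaughton's rule. List the $\nu n'$ slots channel by channel, and give each entry of cluster $k$ the next $\ell_k$ slots. By (13) there are enough slots, and those of any one entry occur at distinct times. They are used in chronological order.

The agents must also select a chart, and they must do so smoothly. We let the charts take turns. Put $\Phi_0=0$ and $\Phi_\tau=\varphi_1+\dots+\varphi_\tau$. Let $\psi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. For a large integer $J$, set $c_j=(j\bmod J)/J$ and
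$$g_{\tau,j}(S)=\psi\big(J(c_j-\Phi_{\tau-1}(S))\big)\,\psi\big(J(\Phi_\tau(S)-c_j)\big).$$

For each agent, at most one $g_{\tau,j}(\hat S_i)$ is nonzero. The agent uses that chart in part 2. It multiplies $Z_i$, $z_i$ and every number it supplies in part 2 by $g_{\tau,j}(\hat S_i)$. If there is no such chart, these quantities are zero. All operations are smooth, since $g_{\tau,j}$ has compact support in $\mathcal O_\tau$.

Call frame $j$ *good* if some $\tau$ has $g_{\tau,j}(\hat S_i)=1$ for every $i$.

**Lemma 4.** *Let $S\in\mathcal S$, and suppose that $|\Phi_\tau(\hat S_i)-\Phi_\tau(S)|\le1/J$ for all $\tau,i$ in frame $j$. Then at most one chart is used by the network in that frame, and it has $\varphi_\tau(S)>0$. The frame is good unless $j$ belongs to a set of at most $6(A+1)$ residues modulo $J$, determined by $S$.*

*Proof.* If $g_{\tau,j}(\hat S_i)\ne0$, then $\Phi_{\tau-1}(S)<c_j<\Phi_\tau(S)$. This determines $\tau$. The frame is good if $c_j$ has distance at least $3/J$ from each of $\Phi_0(S),\dots,\Phi_A(S)$. Each of these points excludes at most six residues. ∎

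Let $S\in\mathcal S$ be the average of the $S_i'$. At the start of a frame, write
$$E_i=\hat S_i-S,\qquad\bar\eta=\frac1N\sum_i\eta_i,\qquad\zeta=(I-\Pi)\eta.$$
Let $\omega_j$ be the largest exchange error in frame $j$. We assume that, whenever $\|E\|\le1$,
$$\omega_j\le C_\omega(2\gamma)^{nj}\|E\|^D\|\eta\|,\tag{15}$$
where $C_\omega$ may depend on $n$ but not on $j$ or $J$.

**Lemma 5.** *Choose $n$, and then $J$, sufficiently large. There are $\varepsilon_0,C>0$, independent of $S\in\mathcal S$, of the graph in $\mathbb G$ and of the exponents $n_j$, with the following property. Let $\delta$ be the initial value of $\|E\|+\|\zeta\|$. If $\delta\le\varepsilon_0$ and initially $\|\eta\|\le\varepsilon_0$, then in frame $j$, with $t=nj$,*
$$\|E\|+\|\zeta\|\le C\delta b^{-t},\qquad\|\eta\|\le C\gamma^t,\tag{16}$$
$$\|\hat S_i^{\,l}\eta_i-S^l\bar\eta\|\le C\delta b^{-t}\quad(0\le l\le n),\qquad\|\bar\eta^+-S^{n_j}\bar\eta\|\le C\delta b^{-t}.\tag{17}$$
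*Every number supplied in parts 2 and 3 has absolute value at most $C\delta$.*

*Proof.* In this proof $C_0$ denotes constants independent of $n$ and $J$. Constants in $O(\cdot)$ may depend on $n$, but not on $J$ or $j$.

*Weights.* Link two eigenvalues of $S$ if they share a cluster in some chart containing $S$. Let $I$ range over the resulting equivalence classes. Let $P_I$ be the spectral projector of $I$, and put $\rho_I=\max_{s\in I}\max(1,|s|)$.

In each chart containing $S$, the projector $P_I$ is a sum of cluster projectors, so $\|P_I\|\le C_0$. Two members of a class are joined by at most $p-1$ links. Hence (11) gives $\rho_I\le b\rho_k$ for every cluster $k\subset I$, and the bound in (12) is at most $(b^3\rho_I)^{-n}$. Schur triangularization gives
$$\|S^{n_j}P_I\|\le C_0n^p\rho_I^{\,n}.\tag{18}$$
Define
$$\mathcal E_j=\max_I(b^2\rho_I)^t\|EP_I\|,\qquad \mathcal Z_j=b^t\|\zeta\|,\qquad\mathcal G_j=\max_I(b\rho_I)^{-t}\|P_I\bar\eta\|,$$
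and put $X_j=\mathcal E_j+\mathcal Z_j$ and $\Omega_j=X_j+\mathcal G_j$. Quantities with index $-1$ are zero. For now, assume that $\Omega_0,\dots,\Omega_j\le1$ are small enough for (15) and Lemmas 3 and 4 to apply.

*Matrix errors.* Formula (14) recomputes $\hat S$ from $S'$, so exchange errors do not accumulate in the average:
$$\Pi E=O(\omega_{j-1}),\qquad E^+=E-LZ+O(\omega_j+\omega_{j-1}).\tag{19}$$
Work in the chart that is used. If none is used, take any chart with $\varphi_\tau(S)>0$. Write $V_k=V_k(S)$.

Both $R$ and $Z$ are $O(\|E\|+\omega_j)$. By Lemma 3, replacing $V_k(\hat S_i)$ by $V_k$ in $R_iV_k(\hat S_i)$ or in $Z_iV_k(\hat S_i)$ costs $O(\|E\|\|EV_k\|+\omega_j)$. In a good frame, therefore,
$$ZV_k=Q_k(L)LEV_k+O(\|E\|\|EV_k\|+\omega_j),$$
and (19) yields
$$E^+V_k=(W_k(L)-\Pi)EV_k+O(\|E\|\|EV_k\|+\omega_j+\omega_{j-1}).\tag{20}$$
In any other frame, the clusters are still processed separately, and the extra factors lie in $[0,1]$. Thus $Q_k(L)$ is replaced by a linear map of norm $O(1)$, and
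$$\|E^+V_k\|=O(\|EV_k\|+\omega_j+\omega_{j-1}).\tag{21}$$

*State errors.* Let $\tilde\eta_i$ be the computed value of $\eta_i-(Lz)_i$. Its average is $\bar\eta+O(\omega_j)$. Since $L\eta=L\zeta$, its disagreement $\tilde\zeta=(I-\Pi)\tilde\eta$ is $O(\|\zeta\|+\omega_j)$ in every frame. In a good frame, replacing $V(\hat S_i)$ by $V(S)$ gives
$$P_k(S)\tilde\zeta=(W_k(L)-\Pi)P_k(S)\zeta+O(\|E\|\|\zeta\|+\omega_j).\tag{22}$$
For $l\le n+1$, the identity $\hat S_i^{\,l}-S^l=\sum_{s<l}\hat S_i^{\,l-1-s}E_iS^s$ gives
$$(\hat S_i^{\,l}-S^l)\bar\eta=O\Big(\sum_I\|EP_I\|\|P_I\bar\eta\|\Big)=O(b^{-t}\mathcal E_j\mathcal G_j).\tag{23}$$
Consequently,
$$\eta_i^+=S^{n_j}\tilde\eta_i+O\big(b^{-t}\mathcal E_j\mathcal G_j+\|E\|\|\zeta\|+\omega_j\big).\tag{24}$$

*Exchange errors.* By (10), $b^2\rho_I<\gamma$. We have $\|E\|=O(b^{-2t}X_j)$ and $\|\eta\|=O(\gamma^t\Omega_j)$. Hence (15) and (10) imply
$$\gamma^t\omega_j=O\big((2\gamma^3b^{-2D})^tX_j^D\Omega_j\big)=O(X_j\Omega_j).\tag{25}$$

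*Closing the estimates.* By (12) and (18), the linear terms in a good frame multiply $\mathcal E_j,\mathcal Z_j,\mathcal G_j$ by at most $C_0b^{-n}$, $C_0n^pb^{-2n}$ and $C_0n^pb^{-n}$, respectively. Fix $n$ so that each factor is at most $1/4$. Equations (20)–(25) now give
$$\begin{aligned}X_{j+1}&\le\sigma_jX_j+C_2(X_j\Omega_j+X_{j-1}\Omega_{j-1}),\\ \Omega_{j+1}&\le\sigma_j\Omega_j+C_2(\Omega_j^2+\Omega_{j-1}^2).\end{aligned}\tag{26}$$
Here $\sigma_j=\bar\sigma\ge1$ on the exceptional residues of Lemma 4, and $\sigma_j=1/4$ otherwise. The constant $\bar\sigma$ does not depend on $J$.

Fix $J$ with $(4\bar\sigma)^{6(A+1)}\le2^J$. Then any product of $k$ consecutive factors $\sigma_j$ is at most $C_12^{-k}$, for some $C_1\ge1$.

Suppose that $X_l\le2C_1X_0$ and $\Omega_l\le2C_1\Omega_0$ for $l\le j$. Iterating (26) gives
$$X_{j+1}\le C_1X_0(1+16C_1^2C_2\Omega_0),\qquad\Omega_{j+1}\le C_1\Omega_0(1+16C_1^2C_2\Omega_0).$$
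For small $\varepsilon_0$, this closes the induction and maintains the smallness assumed above.

Since $X_0=O(\delta)$, we obtain (16). The bounds (17) follow from (23)–(25). Finally, the numbers supplied in part 2, as well as $Z$ and $z$, are $O(\|E\|+\|\zeta\|+\omega_j)$, which is at most $C\delta b^{-t}$. Summing the increments $Z$ gives $\|Y\|\le C\delta$. ∎

### C. The Synchronization Threshold

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\Delta>0$.*

*(a) If $\Gamma_\nu(S)<\gamma$ for every $S\in\mathcal S$, then a $C^\infty$ protocol achieves autonomous synchronization on $\mathcal D(\mathcal K,\Delta)$. For any given $\varepsilon>0$, it can be chosen so that $\|x_\infty-\bar x\|\le\varepsilon d$.*

*(b) If $\mathcal K$ is the closure of its interior and some protocol achieves autonomous synchronization on $\mathcal D(\mathcal K,\Delta)$, then $\Gamma_\nu(S)<\gamma$ for every $S\in\mathcal S$.*

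*Proof of (a).* Suppose first that, for $t\ge2$, agent $i$ can set $\xi_i(t)$ equal to any smooth function of $\theta_i,e_i(0),\dots,e_i(t-1)$. Step 4 removes this supposition.

Let $H^+$ be a right inverse of $H$. Let $\xi^0(t)$ be a predetermined offset, common to all agents, which will be chosen in Step 4. It cancels in (4) and so affects no computed quantity. Of the $\nu$ numbers that an agent supplies at a step, $m$ are sent as $\mu_i$. The other $q$ form a vector $w_i$. Unused entries are zero.

*Step 1: Initial averaging.* For $2\le t<T_0:=2+p(p+1)h$, set $\xi_i(t)=\xi^0(t)+H^+w_i$. The exchanges are then exact, and the agents compute
$$(S_i',x_i')=\big((I-L/\beta)^h\theta\big)_i.$$
These pairs have average $(S_\infty,\bar x)$.

At time $T_0$, start the algorithm with $\eta_i=x_i'/K$. Fix $K\ge1$ so large that $\|\eta\|\le\varepsilon_0$ for all admissible data and all $h$. Then
$$\delta\le C(1-\alpha/\beta)^hd,\tag{27}$$
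which is at most $\varepsilon_0$ for large $h$. Take $n_j=n+1$ for $j<T_0$ and $n_j=n$ afterwards. This makes up the time spent on initial averaging.

*Step 2: Exchanges through the states.* At time $t=T_0+nj+l$, with $0\le l<n$, set
$$\xi_i(t)=\xi^0(t)+K\big(\hat S_i^{\,l}\eta_i+(2\gamma)^{-nj}H^+w_i\big).\tag{28}$$
The first $q$ entries of $-e_i(t)/K$ equal $\pi_i(l)+(2\gamma)^{-nj}(Lw)_i$, where
$$\pi_i(l)=\sum_{i'}l_{ii'}H\hat S_{i'}^{\,l}\eta_{i'}.$$
In part 0 of the frame, $w=0$, so agent $i$ reads $\pi_i(0),\dots,\pi_i(pD-1)$. Let $\chi_i$ be the characteristic polynomial of $\hat S_i$. The agent extends these values through the frame by the linear recurrence with characteristic polynomial $\chi_i^D$.

By the Cayley–Hamilton theorem, $\chi_i(\hat S_{i'})=\chi_i(\hat S_{i'})-\chi_i(\hat S_i)=O(\|E\|)$. The true sequence $\pi_i$ therefore satisfies the same recurrence with residual
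$$\sum_{i'}l_{ii'}H\hat S_{i'}^{\,l}\chi_i(\hat S_{i'})^D\eta_{i'}=O(\|E\|^D\|\eta\|).$$
The frame has fixed length, so the extrapolation error has the same order. Subtracting the extrapolation and multiplying by $(2\gamma)^{nj}$ recovers $(Lw)_i$ with an error satisfying (15). The constant $C_\omega$ is independent of $J$, $K$ and $h$. Thus Lemma 5 applies with $S=S_\infty$.

*Step 3: The limit trajectory.* Put $t_j=n_0+\dots+n_{j-1}$. For $t_j\le t<t_{j+1}$, define $x(t)=KS^{t-t_j}\bar\eta$, using the value of $\bar\eta$ in frame $j$. Then $x(0)=\bar x$. Since $t_{j+1}\le2n(j+1)$, (17) shows that $f(t)=x(t+1)-Sx(t)$ satisfies $\|f(t)\|\le C\delta b^{-t/2}$.

The matrix $S$ has at most $p$ eigenvalues. Hence there is $\varrho\in[b^{-1/3},b^{-1/4}]$ whose distance from their moduli is bounded below in terms of $b$ and $p$. By Cramer's rule, the resolvent is bounded on $|z|=\varrho$, uniformly in $S\in\mathcal S$. Expand it there as
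$$(zI-S)^{-1}=\sum_{k\in\mathbb Z}G_kz^{-k-1}.$$
Then $\|G_k\|\le C\varrho^k$, and $G_k-SG_{k-1}$ equals $I$ for $k=0$ and vanishes otherwise. The sequence $\tilde x(t)=\sum_{s\ge0}G_{t-1-s}f(s)$ thus satisfies
$$\tilde x(t+1)=S\tilde x(t)+f(t),\qquad\|\tilde x(t)\|\le C\delta\varrho^t.$$
With $x_\infty=\bar x-\tilde x(0)$ and $r=b^{-1/4}$, we obtain
$$\|x(t)-S^tx_\infty\|\le C\delta r^t,\qquad\|x_\infty-\bar x\|\le C\delta.\tag{29}$$

These constants do not depend on $h$. The growth condition in Assumption 2 defines an open set of pairs, and $\|S^tx\|\to\infty$ uniformly on its compact subsets. Both facts follow by locally continuing the spectral projector of the eigenvalues with $|s|>1$. By (27) and (29), we can fix $h$ so that $\|x_\infty-\bar x\|\le\varepsilon d$ and all pairs $(S_\infty,x_\infty)$ lie in one compact subset of this open set. From now on, constants may depend on $h$.

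For $j\ge T_0$ we have $t_j=T_0+nj$, the actual starting time of frame $j$. By Lemma 5, $\|w_i\|\le C\gamma^{nj}$ and $\|w_i-w_{i'}\|\le C\delta$. Since $b\le2$, equations (17), (28) and (29) give
$$\|\xi_i(t)-\xi^0(t)-S_\infty^tx_\infty\|\le Cr^t,\qquad\|\xi_i(t)-\xi_{i'}(t)\|\le Cd\,r^t.\tag{30}$$
At the finitely many earlier times $t\ge2$, the left sides are $O(1)$ and $O(d)$, respectively. So (30) holds for all $t\ge2$, uniformly in the data and the graph.

*Step 4: Realizing the states.* By (30) and uniform growth, there is $T_1$ such that $\|\xi_i(t)-\xi^0(t)\|\ge1$ for $t\ge T_1$. Put $\xi^0(t)=0$ for $t\ge T_1$. For $2\le t<T_1$, choose $\xi^0(t)$ so large that $\|\xi_i(t)\|\ge1$ for all admissible data and graphs.

Since $B\ne0$, a large common constant $u_i(0)$ ensures $\|\xi_i(1)\|\ge1$. Let $\kappa$ be a smooth positive function with $\kappa(s)=s$ for $s\ge1$. Write $\xi_i^c(t+1)$ for the state prescribed in Steps 1 and 2. For $t\ge1$, set $u_i(t)=0$ and
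$$S_i(t)=\hat S_i+\frac{\big(\xi_i^c(t+1)-\hat S_i\xi_i(t)\big)\xi_i(t)^T}{\kappa(\|\xi_i(t)\|^2)},\tag{31}$$
where $\hat S_i=S_i(0)$ before time $T_0$.

This is a $C^\infty$ protocol. By induction, $\|\xi_i(t)\|\ge1$ and $\xi_i(t+1)=\xi_i^c(t+1)$ for all $t\ge1$. Hence (5) holds, the times $t=0,1$ being immediate. Finally, (31) gives
$$\|S_i(t)-S_\infty\|\le2\|\hat S_i-S_\infty\|+\|\xi_i(t+1)-S_\infty\xi_i(t)\|\to0.\qquad∎$$

*Proof of (b).* Let the rate be $r<1$. The substitution
$$\xi_i(t)\mapsto r^{-t}\xi_i(t),\qquad S_i(t)\mapsto S_i(t)/r,\qquad u_i(t)\mapsto r^{-t-1}u_i(t)\tag{32}$$
preserves the form of (3) and (4), and it maps protocols bijectively to protocols.

If $(S,x)$ is interior to $\mathcal K$, then (5) shows that the transformed protocol has bounded response on a small ball about $(S/r,x)$. Theorem 1 gives $\Gamma_\nu(S/r)\le\gamma$. By continuity, this holds on all of $\mathcal S$. Since $\rho(S)>1$, we have $\Gamma_\nu(S)<\Gamma_\nu(S/r)\le\gamma$. ∎

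**Remark 2.** For $\nu\ge p+p^2$ we have $\Gamma_\nu(S)=\rho(S)$, because $M(S)\le\rho(S)^p$. Signals beyond those used in (2) therefore never improve the threshold. The matrices $S=aI$ with $a>1$ show that no smaller $\nu$ has this property.

**Remark 3.** If all agents are known to start with the same matrix $S$, the matrix part of the algorithm can be deleted. The factor $p+1$ then disappears from (13), and the same proof works under $\max\{\rho(S),M(S)^{1/\nu}\}<\gamma$. Theorem 2(b), in contrast, holds for every $\Delta>0$. With one coupled signal, arbitrarily small heterogeneity thus requires $M(S)^{p+1}<\gamma$, although $M(S)<\gamma$ suffices for identical matrices.

The same substitution gives the optimal rate.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\mathcal K$ be the closure of its interior, and suppose that $\Gamma_\nu<\gamma$ on $\mathcal S$. There is a unique $r^*\in(0,1)$ with*
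$$\max_{S\in\mathcal S}\Gamma_\nu(S/r^*)=\gamma.$$
*For every $\Delta>0$, each rate $r\in(r^*,1)$ is achieved on $\mathcal D(\mathcal K,\Delta)$ by some protocol, and no rate $r<r^*$ is.*

*Proof.* The function $r\mapsto\max_{\mathcal S}\Gamma_\nu(S/r)$ is continuous and strictly decreasing on $(0,1]$. It tends to infinity as $r\to0$ and is below $\gamma$ at $r=1$. This determines $r^*$, and the proof of Theorem 2(b) excludes $r<r^*$.

For $r\in(r^*,1)$, the set $\{(S/r,x):(S,x)\in\mathcal K\}$ satisfies the hypotheses of Theorem 2(a). Apply that theorem with disagreement bound $\Delta/r$, and undo (32). ∎

**Remark 4.** The construction establishes the threshold and is not proposed as a practical controller. It uses exponentially small signals, and (31) uses the dynamics matrix as an actuator, possibly with large transients. Unlike (2), it needs prior bounds on the initial data and an exponentially growing average trajectory.

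## V. Numerical Examples

The values below are evaluations of Theorems 2 and 3, not simulations. The four-node network of [1] has $\lambda_2\approx3.5714$ and $\lambda_4\approx11.3503$. Taking these as $\alpha$ and $\beta$ gives $\gamma\approx3.555$, while the right side of (1) is about $1.918$.

**Example 1.** Let
$$S_\infty=\begin{pmatrix}0&1&0\\0&0&1\\0&0&a\end{pmatrix},\qquad a>1.$$
The example in [1] has $a=1.5$. The last three rows of the table give the limits as $\mathcal K$ shrinks to one pair $(S_\infty,x)$ satisfying Assumption 2.

| Setting | Admissible $a$ | Rate at $a=1.5$ |
|---|---|---|
| Guarantee of [1], $\nu=12$ | $a<1.918$ | $0.782$ |
| Relative states and at least one message, $\nu\ge4$ | $a<3.555$ | $0.422$ |
| Relative states only, $\nu=3$ | $a<2.589$ | $0.579$ |
| One relative output only, $\nu=1$ | $a<1.373$ | impossible |

At $a=1.5$, all nine transmitted matrix entries can be dropped, and the optimal rate is still better than the guarantee in [1]. One scalar message does as well as nine.

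**Example 2.** Let $p=1$ and $S_\infty=1.9$. Condition (1) holds, so protocol (2) synchronizes the agents. Without messages, $\Gamma_1(S_\infty)=3.61>\gamma$. In this case no protocol satisfying Definition 1 near $S_\infty$ can dispense with communication, even if $\lambda_2$ and $\lambda_4$ are known exactly.

## VI. Conclusion and Future Work

For common $C^1$ protocols, and on the compact sets of initial data in Theorem 2(b), autonomous synchronization in the sense of Definition 1 is possible exactly when $\max\{\rho(S_\infty),M(S_\infty)^{(p+1)/\nu}\}<\gamma$. The same index gives the optimal rate and decides when the exchange of dynamics matrices can be omitted.

The corresponding thresholds for time-invariant protocols, directed graphs and noisy measurements are not determined here. Nor have we shown that one smooth protocol can attain the threshold on unbounded sets of initial data.
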